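# Weighted Random Popular Matchings with Copies of Items

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $n$ applicants rank $m$ items by independent, uniformly random, complete and strict preference lists. The applicants form a fixed number $k\ge2$ of categories, each of size proportional to $n$, with weights $w_1>\dots>w_k>0$. A matching is *popular* if no other matching beats it in a weighted vote. Itoh and Watanabe showed that for $k=2$ and $w_1\ge2w_2$, a popular matching is unlikely to exist until the number of items reaches the order $n^{4/3}$. We determine how far this superlinear supply can be reduced when every item is stocked in one or more copies, the numbers of copies being fixed before the lists are drawn. With $c$ copies of every item, the threshold for the total supply is $n^{1+1/(c(c+2))}$ in their setting, and it is $n^{1+1/(3c)}$ or $n^{1+1/(2c)}$ for all other weights. For $w_1\ge2w_2$ and a budget of $Kn$ copies, where $K>1$ is a constant, we find an explicit constant $\kappa$ such that (lower bound) if $m\ge(1+\varepsilon)n\sqrt{\kappa/\ln n}$, then every stock of between $n$ and $Kn$ copies admits a popular matching with probability $o(1)$; and (upper bound) if $m\le(1-\varepsilon)n\sqrt{\kappa/\ln n}$, then some such stock admits one with probability $1-o(1)$. For $k\ge3$, reaching this threshold requires unequal numbers of copies, although the items are symmetric. If $w_1<2w_2$, then the threshold drops to the order $n/\ln n$.

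**Key Words:** Random Popular Matchings, Weighted Popular Matchings, Capacities, Sharp Thresholds.

## 1 Introduction

Let $A$ be a set of $n$ applicants and $I$ a set of $m$ items. Each applicant has a strict *preference list* of items, which is *complete* if it contains all of $I$. The set $A$ is divided into categories $A_1,\dots,A_k$, and an applicant $x\in A_i$ has weight $w(x)=w_i$, where $w_1>\dots>w_k>0$. The standard example is a DVD rental service with several grades of membership.

Such a service usually owns several copies of a title. A *stock* gives each item $p$ a number $c_p\ge1$ of copies. Its *size* is $N=\sum_p c_p$, and it is *even* if all $c_p$ are equal. A *matching* $\mathcal M$ assigns to each applicant an item on its list, or the symbol $\bot$ (no item), and uses each item $p$ at most $c_p$ times. Every applicant ranks $\bot$ last. A matching $\mathcal M'$ *beats* $\mathcal M$ if the applicants who are better off in $\mathcal M'$ outweigh those who are worse off. A matching that is never beaten is *popular*.

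In a *random instance*, the lists are independent uniform permutations of $I$, and the stock is fixed in advance. We always require $N\ge n$ in a random instance. Any matching can then be completed without harming anyone, so allowing $\bot$ does not affect the existence of popular matchings.

Throughout, $k\ge2$, the weights, and the fractions $\delta_i=|A_i|/n>0$ are constants, while $m$ and the stock depend on $n\to\infty$.

### 1.1 Known Results

Abraham, Irving, Kavitha, and Mehlhorn [1] characterized unweighted popular matchings through $f$-items and $s$-items, and obtained efficient algorithms. Mestre [11] extended their work to weights, Manlove and Sng [10] to copies, and Sng and Manlove [13] to both. The problem of choosing the stock so that a popular matching exists was studied by Kavitha and Nasre [7], by Kavitha, Nasre, and Nimbhorkar [8], and by Csáji [3]. These papers concern its computational complexity when the lists are known.

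For random instances with one category and single copies, Mahdian [9] located the threshold for existence at $m\approx1.42n$. Ruangwises and Itoh [12] treated incomplete lists. Itoh and Watanabe [5] found that weights make the threshold superlinear. For $k=2$, $w_1\ge2w_2$, and single copies, a popular matching exists with probability $o(1)$ if $m/n^{4/3}\to0$, and with probability $1-o(1)$ if $m/n^{4/3}\to\infty$. They also noted that the lower bound extends to $k>2$ with $w_i\ge2w_{i+1}$, and asked for an upper bound. We know of no earlier analysis of random instances with both weights and copies.

### 1.2 Main Results

At the threshold of [5], almost all of the supply is unused. We first determine how much is saved by an even stock with $c=c(n)\ge1$ copies of each item. Let

$$
h=\begin{cases}
c+2&\text{if }k=2\text{ and }w_1\ge2w_2,\\
2&\text{if }w_i<w_{i+1}+w_{i+2}\text{ for some }i\le k-2,\\
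3&\text{otherwise.}
\end{cases}
$$

**Theorem 4.1:** If $cm/n^{1+1/(hc)}=o(1)$, then a random instance with $c$ copies of each item has a popular matching with probability $o(1)$. For $k=2$, the same holds for every stock of size at most $cm$.

**Theorem 5.1:** If $n^{1+1/(hc)}/(cm)=o(1)$, then a random instance with $c$ copies of each item has a popular matching with probability $1-o(1)$.

In the setting of [5], the required supply thus has order $n^{4/3},n^{9/8},n^{16/15},\dots$ for $c=1,2,3,\dots$. The case $c=1$ of Theorem 5.1 also gives the upper bound asked for in [5].

No constant $c$ makes the supply linear. Our main question is how many different items a linear supply can offer when it is distributed in the best way. Fix constants $K>1$ and $0<\varepsilon<1$, and put

$$
\varphi(t)=t\ln t-t+1,\qquad \gamma=\max_{0<u<1}u\varphi(u)\approx0.1018,
$$

$$
\kappa=\begin{cases}\max\{\gamma\delta_1^2,\ K\varphi(K)\}&\text{if }k=2,\\ \gamma\delta_1^2&\text{if }k\ge3.\end{cases}
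$$

**Theorem 4.2:** There is a constant $D$ such that, for every stock of size at most $Kn$, a random instance has a popular matching with probability $o(1)$ in each of these cases:

- (a) $m\ge(1+\varepsilon)n\sqrt{\kappa/\ln n}$;
- (b) $m\ge Dn/\ln n$ and $w_1<2w_2$;
- (c) $m\ge Dn/\ln n$, $k\ge3$, and the stock is even.

**Theorem 5.2:** For some stock of size at most $Kn$, a random instance has a popular matching with probability $1-o(1)$ in each of these cases:

- (a) $m\le(1-\varepsilon)n\sqrt{\kappa/\ln n}$ and $w_1\ge2w_2$;
- (b) $m\le\varphi(K)n/\ln n$.

The hypothesis $w_1\ge2w_2$ of [5] is therefore the exact dividing line for a linear supply. If it holds, then $\Theta(\sqrt{\ln n})$ copies per item on average are necessary and sufficient, whatever the other weights are. If it fails, then $\Theta(\ln n)$ copies are needed, which is the order at which everyone can receive a first choice. For $k\ge3$ and $w_1\ge2w_2$, even stocks lose a factor of order $\sqrt{\ln n}$, and the optimal constant does not depend on $K$.

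The scale $\sqrt{\ln n}$ comes from a star-shaped obstruction. It consists of $c+2$ items, each wanted by about $c$ applicants, so the logarithm of its probability is quadratic in $c$.

## 2 Preliminaries

Put $\lambda=n/m$. We write *whp* for "with probability $1-o(1)$." We use the Chernoff bounds for a binomial variable $Z$ with mean $\mu$:

$$
\Pr[Z\ge t\mu]\le e^{-\mu\varphi(t)}\quad(t\ge1),\qquad \Pr[Z\le t\mu]\le e^{-\mu\varphi(t)}\quad(0\le t\le1).\tag{1}
$$

Subscripts such as $A_{\le i}$, $F_{<i}$, and $d_{<i}$ denote unions or sums over the indicated categories.

Following [1, 11, 13], we define $f$-items and $s$-items for $i=1,\dots,k$ in turn. For $x\in A_i$, let $f(x)$ be the best item on its list outside $F_{<i}$. Let $d_i(p)$ be the number of $x\in A_i$ with $f(x)=p$, and let

$$F_i=\{p\in I\setminus F_{<i}: d_{\le i}(p)\ge c_p\}.$$

Let $s(x)$ be the best item on the list of $x\in A_i$ outside $F_{\le i}$. If the required item does not exist, then $f(x)$ or $s(x)$ is $\bot$. Put $F=F_{\le k}$. We call $x\in A_i$ *stuck* if $f(x)\in F_i$ and $s(x)\in F_{>i}$.

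In a random instance, prescribing all $f$-items imposes one separate condition on each list, so the lists remain independent. Under this conditioning, if $x\in A_i$ and $f(x)\in F_i$, then $s(x)$ is uniform on $I\setminus F_{\le i}$ whenever that set is nonempty. Hence such applicants are stuck independently, each with probability at least $|F_{>i}|/m$.

We certify popularity by linear programming duality, as in Kavitha, Mestre, and Nasre [6]. The prices below play the role of the labels in [11]. An item is *full* if all its copies are assigned.

**Lemma 2.1:** A matching $\mathcal M$ is popular iff there are prices $\pi(p)\ge0$, with $\pi(\bot)=0$, such that

- (P1) every item of positive price is full;
- (P2) $\pi(\mathcal M(x))\le w(x)$ for every $x$;
- (P3) $\pi(q)\ge\pi(\mathcal M(x))+w(x)$ whenever $x$ prefers $q$ to $\mathcal M(x)$.

**Proof:** Let $U(x,q)$ be $2w(x)$, $w(x)$, or $0$ according as $q$ is better than, equal to, or worse than $\mathcal M(x)$. A matching beats $\mathcal M$ iff it has a larger total $U$-value. Maximizing this value is a transportation problem, whose linear program has integral vertices. By complementary slackness, $\mathcal M$ is optimal iff there are nonnegative prices with $\pi(\bot)=0$ and (P1) such that $\mathcal M(x)$ maximizes $U(x,q)-\pi(q)$ for every $x$. For $q$ better than $\mathcal M(x)$, this condition is (P3). Among worse $q$, the strongest condition comes from $q=\bot$, and it is (P2). ∎

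## 3 Conditions for the Existence of Popular Matchings

This section is deterministic, and the lists need not be complete. The first lemma is a version, in terms of prices, of the fact that popular matchings are well-formed [11, 13].

**Lemma 3.1:** Let $\mathcal M$ be popular with prices $\pi$, and put $w_{k+1}=0$. For $0\le i\le k$:

- (a) if $\pi(p)>w_{i+1}$, then $p\in F_{\le i}$;
- (b) the items of $F_{\le i}$ are held only by applicants of $A_{\le i}$;
- (c) if $x\in A_{\le i}$ and $\mathcal M(x)\ne f(x)$, then $x$ prefers $f(x)$ to $\mathcal M(x)$, and $\pi(\mathcal M(x))=0$.

**Proof:** For $i=0$ we need only that all prices are at most $w_1$, which follows from (P1) and (P2). Assume the statements for $i-1$.

Let $x\in A_i$ and $\mathcal M(x)\ne f(x)$. By (b), $\mathcal M(x)\notin F_{<i}$, so $x$ prefers $f(x)$. By (a), $\pi(f(x))\le w_i$, so (P3) gives $\pi(\mathcal M(x))=0$. This proves (c) for $i$.

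If $\pi(p)>w_{i+1}$, then $p$ is full and its holders lie in $A_{\le i}$. By (c), they all have $f$-item $p$. This proves (a).

Suppose that $p\in F_{\le i}$ has a holder outside $A_{\le i}$. Then some $x\in A_{\le i}$ with $f(x)=p$ does not hold $p$. Thus $\pi(p)\ge w_i$ by (c) and (P3), contrary to (P2). This proves (b). ∎

**Lemma 3.2:** There is no popular matching if one of the following obstructions occurs.

- (O1) Some $p\in F_i$ is the $f$-item of more than $c_p-d_{<i}(p)$ stuck applicants of $A_i$.
- (O2) We have $w_1<2w_2$, and some item $q$ with $d_1(q)=c_q-1$ and $d_2(q)\ge2$ is the first choice of no applicant of $A_2$.
- (O3) We have $w_i<w_{i+1}+w_{i+2}$, some $y\in A_{i+1}$ has its first choice in $F_i$, and the item $q=f(y)$ satisfies $d_{\le i+1}(q)=c_q$ and is the first choice of some $z\in A_{i+2}$.

**Proof:** Suppose that $\mathcal M$ is popular with prices $\pi$. Below, (a)–(c) refer to Lemma 3.1.

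We first show that a stuck applicant $x\in A_i$ holds $f(x)$. Otherwise $q=\mathcal M(x)$ has price $0$ by (c). If $q\in F$, then one of the at least $c_q$ applicants with $f$-item $q$ does not hold $q$, which forces $\pi(q)>0$. Hence $q\notin F$, and $x$ prefers $s(x)$ to $q$. Then $\pi(s(x))\ge w_i>w_{i+1}$, contrary to (a).

In (O1), the stuck applicants therefore hold $p$. Either they exceed its capacity, or some applicant of $A_{<i}$ with $f$-item $p$ does not hold $p$. The latter gives $\pi(p)>w_i$, contrary to (a).

In (O2), some applicant of $A_{\le2}$ with $f$-item $q$ does not hold $q$, so $\pi(q)\ge w_2$. Thus $q$ is full, and its holders lie in $A_{\le2}$ and have $f$-item $q$. One of them belongs to $A_2$. Its first choice has price at least $2w_2>w_1$, contrary to (a).

In (O3), we have $q\in F_{i+1}$. By (b), $z$ does not hold $q$, so $\pi(q)\ge w_{i+2}$. By (P1), (b), and (c), the holders of $q$ are exactly the $c_q$ applicants of $A_{\le i+1}$ with $f$-item $q$. They include $y$, whose first choice then has price at least $w_{i+1}+w_{i+2}>w_i$, contrary to (a). ∎

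In the other direction, small trees never obstruct.

**Lemma 3.3:** Suppose that an instance has fewer than $h$ items, each with $c$ copies, and that the bipartite graph joining applicants to the items on their lists is a tree. Then it has a popular matching.

**Proof:** If there is one item, give its copies to the heaviest applicants. Its price is the $c$-th largest weight of an applicant, or $0$ if there are fewer than $c$ applicants.

Next let there be two items, and let $w_i\ge w_{i+1}+w_{i+2}$ for all $i\le k-2$. Exactly one applicant $x$ lists both items, say $p$ before $q$. Price each item at the $c$-th largest weight among the applicants who list only that item, or at $0$ if there are fewer than $c$ of them. Give $x$ the item $p$ if $w(x)\ge\pi(p)$, the item $q$ if $\pi(q)<w(x)<\pi(p)$, and nothing otherwise. Give the remaining copies of each item to the heaviest other applicants who list it.

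The only condition of Lemma 2.1 that is not immediate is $\pi(p)\ge w(x)+\pi(q)$ when $x$ holds $q$. It is clear if $\pi(q)=0$. Otherwise $\pi(p)>w(x)>\pi(q)$ are three distinct weights, and it follows from our assumption.

It remains to treat $k=2$ and $w_1\ge2w_2$ with at most $c+1$ items. As in [5, 9], form a graph on the items, with an edge $\{f(x),s(x)\}$ for each $x\in A_i$ such that $f(x)\in F_i$ and $s(x)\ne\bot$. This graph is a forest without parallel edges. Root each of its trees.

For each $p\in F_i$, select $c-d_{<i}(p)$ of the $d_i(p)$ applicants of $A_i$ with $f$-item $p$. Include all stuck ones, and the one, if any, whose edge joins $p$ to its parent. For $i=2$ this is possible because nobody in $A_2$ is stuck and $c-d_1(p)\ge1$. For $i=1$ it is possible because the applicants to be included have distinct $s$-items other than $p$, so there are at most $c$ of them.

Give the applicants who were passed over their $s$-items, and give everyone else their $f$-items. An applicant who was passed over receives $\bot$, or a child of its $f$-item that lies outside $F$. Thus each item of $F$ has exactly $c$ holders. An item outside $F$ is the $f$-item of at most $c-1$ applicants and receives at most one more. So we have a matching.

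Put price $w_1$ on $F_1$, price $w_2$ on $F_2$, and price $0$ elsewhere. Then (P1) and (P2) hold. An applicant of $A_1$ with its $f$-item has its first choice. An applicant of $A_2$ with its $f$-item prefers only items of $F_1$, and $w_1\ge2w_2$. An applicant of $A_i$ who was passed over is at price $0$ and prefers only items of $F_{\le i}$. Hence (P3) holds. ∎

## 4 Lower Bounds for the Weighted Popular Matching Problem with Copies

Write $\mathrm{Po}(\mu,t)=e^{-\mu}\mu^t/t!$. We need a standard occupancy estimate.

**Lemma 4.1:** Throw $\nu=\Theta(n)$ balls independently and uniformly into $m'$ bins. Suppose that $\mu=\nu/m'$ and the integer $t\ge0$ are $O(\ln n)$. If a set $S$ of bins satisfies $|S|\mathrm{Po}(\mu,t)/\sqrt n\to\infty$, then whp at least $|S|\mathrm{Po}(\mu,t)/2$ bins of $S$ receive exactly $t$ balls.

**Proof:** The number of such bins has mean $|S|\binom\nu t m'^{-t}(1-1/m')^{\nu-t}=(1+o(1))|S|\mathrm{Po}(\mu,t)$. Moving one ball changes this number by at most $2$, so its variance is $O(n)$ by the Efron–Stein inequality. Apply Chebyshev's inequality. ∎

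Consider any stock of size at most $cm$, where $c$ is an integer. Then $\lambda\le c$. At least $m/(c+1)$ items have at most $c$ copies. Hence there is a set $J$ of at least $m/(c(c+1))$ items that all have the same number $b\le c$ of copies.

Call the stock *ample* if fewer than $\delta_km/2$ items have fewer than $\lambda$ copies. Even stocks are ample. The items of $F_{<k}$ have at most $(1-\delta_k)n$ copies in total, so an ample stock always satisfies $|I\setminus F_{<k}|\ge\delta_km/2$.

Given $1\le r\le j\le k$, let each applicant of $A_{\le r}$ *name* its $f$-item, and let every other applicant name its first choice. An item has *$r$-profile* $(t_1,\dots,t_j)$ if exactly $t_i$ applicants of $A_i$ name it, for each $i\le j$.

Let $C\ge2$ be a sufficiently large constant, depending only on $\delta_1,\dots,\delta_k$, and put

$$\xi=\left(\frac{\lambda}{Cc}\right)^{c}.$$

Suppose that $n\xi^2\to\infty$ and $t_1+\dots+t_j=b+\sigma$ with $\sigma\in\{-1,0,1\}$. If $r>1$, suppose also that the stock is ample and $t_1+\dots+t_{r-1}<b$. We prove in Subsection A.1 that whp

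$$
\bigl|\{p\in J: p\text{ has $r$-profile }(t_1,\dots,t_j)\}\bigr|\ge\xi\lambda^\sigma m.\tag{2}
$$

**Lemma 4.2:** For a stock of size at most $cm$, whp there is no popular matching in each of these cases:

- (i) $n\xi^{c+2}\to\infty$;
- (ii) $w_1<2w_2$ and $n\xi^3\to\infty$;
- (iii) the stock is ample, $k\ge3$, and $n\xi^3\to\infty$;
- (iv) the stock is ample, $w_i<w_{i+1}+w_{i+2}$ for some $i\le k-2$, and $n\xi^2\to\infty$.

**Proof:** Since $\xi<1$, Inequality (2) is available in all cases. The counts below hold whp.

(i) At least $\xi m$ items of $J$ have 1-profile $(b-1,1)$, and they lie in $F_2$. At least $\xi n$ items of $J$ have $d_1=b+1$. Given all $f$-items, each of the latter independently yields (O1) with probability at least $\xi^{b+1}\ge\xi^{c+1}$. The probability that none does is at most $\exp(-n\xi^{c+2})$.

(ii) Reveal the first choices of $A_1\cup A_2$. The 1-profile $(b)$ shows that $|F_1|\ge\xi m$. Hence the set $Y$ of applicants of $A_2$ with first choice in $F_1$ has $|Y|\ge\delta_2\xi n/2$. The set $Q$ of items of $J$ with 1-profile $(b-1,0)$ has $|Q|\ge\xi m/\lambda$.

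The $f$-items of $Y$ are still independent and uniform on $I\setminus F_1$. The number $Z$ of them that fall in $Q$ is binomial, and

$$\frac{\mathbf E[Z]^2}{|Q|}\ge\frac{|Y|^2|Q|}{m^2}\ge\frac{\delta_2^2\,n\xi^3}{4}\to\infty.$$

In particular, $Z\ge\mathbf E[Z]/2$ whp. Given $Z$, these $f$-items are all distinct with probability at most $\exp(-Z(Z-1)/(2|Q|))$. So whp two of them coincide, which gives (O2).

(iii) At least $\xi m$ items of $J$ have 3-profile $(b-1,0,1)$, and they lie in $F_3$. At least $\xi n$ items of $J$ have 2-profile $(b-1,2)$. Given all $f$-items, each of the latter independently has both of its $A_2$-applicants stuck with probability at least $\xi^2$. This gives (O1), except with probability at most $\exp(-n\xi^3)$.

(iv) Reveal the $f$-items of $A_{\le i+1}$ and the first choices of $A_{i+2}$. The $i$-profile $(0,\dots,0,b)$ of length $i$ shows that $|F_i|\ge\xi m$. At least $\xi n$ items $q\in J$ have the $(i+1)$-profile $(0,\dots,0,b,1)$ of length $i+2$. For each of them, choose $y\in A_{i+1}$ with $f(y)=q$. By symmetry, each chosen applicant independently has its first choice in $F_i$ with conditional probability $|F_i|/m\ge\xi$. This gives (O3), except with probability at most $\exp(-n\xi^2)$. ∎

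**Theorem 4.1:** If $cm/n^{1+1/(hc)}=o(1)$, then a random instance with $c$ copies of each item has a popular matching with probability $o(1)$. For $k=2$, the same holds for every stock of size at most $cm$.

**Proof:** We have $n\xi^h=\bigl(n^{1+1/(hc)}/(Ccm)\bigr)^{hc}\to\infty$. For $k=2$, apply Lemma 4.2(i) if $w_1\ge2w_2$, and (ii) otherwise. For $k\ge3$, apply (iii) if $h=3$, and (iv) if $h=2$. ∎

**Theorem 4.2:** There is a constant $D$ such that, for every stock of size at most $Kn$, a random instance has a popular matching with probability $o(1)$ in each of these cases:

- (a) $m\ge(1+\varepsilon)n\sqrt{\kappa/\ln n}$;
- (b) $m\ge Dn/\ln n$ and $w_1<2w_2$;
- (c) $m\ge Dn/\ln n$, $k\ge3$, and the stock is even.

**Proof:** Take $c=\lceil K\lambda\rceil$. Since $m\le N\le Kn$, we have $\lambda\ge1/K$ and $c\le2K\lambda$. Thus $\xi\ge(2KC)^{-2K\lambda}$. Put $D=7K\ln(2KC)$. Whenever $m\ge Dn/\ln n$, we get $n\xi^3\ge n^{1/7}$. Lemma 4.2(ii) and (iii) now give (b) and (c). They also give (a) when $k\ge3$ and the stock is ample.

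For the rest of (a), we may assume, by passing to subsequences, that $k=2$ or that the stock is not ample. Put $L=\sqrt{\ln n}$, so that $1/K\le\lambda=O(L)$. There is a set $J$ of $\Omega(m/L^2)$ items with a common number $b=a\lambda$ of copies, where

$$a\le K+1/\lambda\ \text{ if }k=2,\qquad a<1\ \text{ if }k\ge3.$$

For $k=2$ this is the set chosen above. For $k\ge3$, apply the pigeonhole principle to the items with fewer than $\lambda$ copies. Define

$$
\Phi(a)=\begin{cases}\delta_1\varphi(a/\delta_1)&\text{if }a\le\delta_1,\\0&\text{if }\delta_1\le a\le1,\\ \varphi(a)&\text{if }a\ge1.\end{cases}
$$

We prove in Subsection A.2 that whp

$$
\frac{|F_{>1}|}{m}\ge e^{-\lambda\Phi(a)-O(\ln L)}\qquad\text{and}\qquad|\{p\in J:d_1(p)=b+1\}|\ge n^{1-o(1)}.\tag{3}
$$

Condition on $f$-items that satisfy (3). Each $p\in J$ with $d_1(p)=b+1$ independently has all these $b+1$ applicants stuck with probability at least

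$$\left(\frac{|F_{>1}|}{m}\right)^{b+1}\ge\exp\bigl(-\lambda^2a\Phi(a)-O(L\ln L)\bigr).$$

The function $a\Phi(a)$ is at most $\gamma\delta_1^2$ on $[0,1]$, and it is increasing and Lipschitz on $[1,2K]$. Our bound on $a$ therefore gives $a\Phi(a)\le\kappa+O(1/\lambda)$. Since $\kappa\lambda^2\le(1+\varepsilon)^{-2}\ln n$, the probability above is at least $n^{-(1+\varepsilon)^{-2}-o(1)}$. There are at least $n^{1-o(1)}$ independent trials, so (O1) occurs whp. ∎

## 5 Upper Bounds for the Weighted Popular Matching Problem with Copies

We begin with an even stock of $c$ copies per item. For $X\subseteq I$, the *$X$-prefix* of an applicant is the longest initial segment of its list that lies in $X$. Let $G[X]$ be the bipartite graph on $X$ and the applicants with nonempty $X$-prefix, in which each applicant is joined to the items of its prefix. A nonempty set $X$ is a *cluster* if $G[X]$ is connected and every item has degree at least $c+1$ in it.

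The next proof sets aside overdemanded items one at a time, as in algorithms for envy-free house allocation [4]. The extraction of a cluster of controlled size follows an idea of Aizenman and Lebowitz [2].

**Lemma 5.1:** Suppose that no cluster has size in $[h,(c+2)h]$, and that $G[X]$ is a tree for every cluster $X$ with $|X|<h$. Then there is a popular matching.

**Proof:** Start with $X=\emptyset$. While some item $p$ is the best item outside $X$ for at least $c+1$ applicants, add $p$ to $X$. Call the item sets of the components of $G[X]$ its *parts*. Prefixes only grow, and each nonempty prefix lies in one part. Hence every part is a cluster.

We claim that all parts always have fewer than $h$ items. Otherwise, consider the first step that creates a part $Y$ with $|Y|\ge h$, and let $p$ be the item added. Then $Y$ consists of $p$ and some old parts, each of size less than $h$. Take $c+1$ applicants who caused $p$ to be added. Let $Z\subseteq Y$ consist of $p$ and the old parts that meet their old prefixes. This is a cluster with at most $1+(c+1)(h-1)\le(c+2)h$ items.

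While $|Z|<h$, enlarge $Z$ as follows. Since $G[Y]$ is connected, some $Y$-prefix meets both $Z$ and $Y\setminus Z$. Let $q$ be its first item outside $Z$, and let $W$ be the old part containing $q$. If the prefix starts in $Z$, then it joins $Z$ to $q$ in $G[Z\cup W]$. If it starts at $q$, then it stays in $W$ until it reaches $p$, so it again joins $W$ to $Z$ in that graph. Thus $Z\cup W$ is a cluster, and we replace $Z$ by it.

Each step adds fewer than $h$ items. We therefore reach a cluster with size in $[h,(c+2)h]$, a contradiction. This proves the claim.

At the end, each part, with the prefixes as preference lists, is an instance covered by Lemma 3.3. Take a popular matching and its prices in each part. Give every applicant who has no item yet its best item outside $X$, if there is one, and price all items outside $X$ at $0$. By the stopping rule, these items receive at most $c$ applicants each. Every applicant prefers the same items to its assignment as in the truncated instance, so (P1)–(P3) hold. ∎

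**Lemma 5.2:** Let $\lambda\le c\le\ln^2n$ and $\theta=e^2(c+1)e^{-\lambda\varphi(c/\lambda)}$. If $\theta=o(1)$ and $n\theta^h=o(1)$, then whp there is a popular matching.

**Proof:** For $j\le(c+2)h$, let $T_j$ be the number of clusters of size $j$, and let $T_j'$ count those whose graph is not a tree. We prove in Subsection A.3 that, for large $n$,

$$\mathbf E[T_j]\le n\theta^j\qquad\text{and}\qquad\mathbf E[T_j']\le\theta^j.\tag{4}$$

So the hypothesis of Lemma 5.1 fails with probability at most $\sum_{j\ge h}n\theta^j+\sum_{j\ge1}\theta^j=o(1)$. ∎

**Theorem 5.1:** If $n^{1+1/(hc)}/(cm)=o(1)$, then a random instance with $c$ copies of each item has a popular matching with probability $1-o(1)$.

**Proof:** The assumption says that $n^{1/(hc)}\lambda/c=o(1)$. If $c\le\ln^2n$, then

$$\theta\le e^2(c+1)(e\lambda/c)^c\le(2e^3\lambda/c)^c.$$

Thus $\theta=o(1)$ and $n\theta^h=o(1)$, and Lemma 5.2 applies.

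If $c>\ln^2n$, then some item is the first choice of more than $c$ applicants with probability at most $\binom n{c+1}m^{-c}\le n(e\lambda/c)^c=o(1)$. So whp everyone can receive a first choice. ∎

**Theorem 5.2:** For some stock of size at most $Kn$, a random instance has a popular matching with probability $1-o(1)$ in each of these cases:

- (a) $m\le(1-\varepsilon)n\sqrt{\kappa/\ln n}$ and $w_1\ge2w_2$;
- (b) $m\le\varphi(K)n/\ln n$.

**Proof:** In both cases $\lambda\to\infty$, so the even stock with $c=\lfloor K\lambda\rfloor$ has size between $n$ and $Kn$ for large $n$. In case (b), Inequality (1) shows that this stock gives everyone a first choice, except with probability at most $me^{-\lambda\varphi(K)}\le m/n=o(1)$.

In case (a), we may therefore assume $\lambda=O(\ln n)$. We also have

$$\kappa\lambda^2\ge(1-\varepsilon)^{-2}\ln n.\tag{5}$$

Suppose first that $k=2$ and $\kappa=K\varphi(K)$. For the same even stock, $\ln\theta=-(1+o(1))\lambda\varphi(K)$ and $h=c+2\ge K\lambda$. Hence $n\theta^h\le n\exp(-(1-o(1))\kappa\lambda^2)=o(1)$, and Lemma 5.2 applies.

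Now suppose that $\kappa=\gamma\delta_1^2$. We give most items so few copies that the first category alone almost always exhausts them.

*The stock.* Choose $u\in(0,1)$ with $u\varphi(u)=\gamma$, and put $K'=(1+K)/2$. Fix a set $B$ of $\lceil m/\ln^2n\rceil$ *large* items, and call the other items *small*. Each small item has $b=\lceil u\delta_1\lambda\rceil$ copies. Each large item has $\lceil(K'-u\delta_1)n/|B|\rceil$ copies. The size of this stock is $(K'+o(1))n$.

*Three likely events.* Let $P$ be the set of small items with $d_1\ge b$, and let $Q$ be the set of the other small items. Let $g(x)$ be the best item of $x$ in $Q\cup B$. Put $\beta=e^{-\delta_1\lambda\varphi(u)}\ln^3n$. By (5), $\ln\ln n=o(\lambda)$, and so $\beta=o(1)$. We claim that whp:

- (E1) $|Q|\le\beta|B|$;
- (E2) each $p\in P$ is the first choice of at most $b$ applicants $x\in A_1$ with $g(x)\in Q$;
- (E3) each $q\in Q$ equals $g(y)$ for at least $b$ applicants $y\in A_2$.

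By (1), $\mathbf E|Q|\le me^{-\delta_1\lambda\varphi(u)}\le\beta|B|/\ln n$. Markov's inequality gives (E1).

Given the first choices of $A_1$, the items $g(x)$ of those $x\in A_1$ with first choice in $P$ are independent and uniform on $Q\cup B$. Thus the probability that (E1) holds and (E2) fails is at most

$$
\beta^{b+1}\,\mathbf E\sum_{p\in I}\binom{d_1(p)}{b+1}\le m\frac{(\delta_1\lambda\beta)^{b+1}}{(b+1)!}\le n\left(\frac{e\beta}{u}\right)^{u\delta_1\lambda}=n\,e^{-(1-o(1))\gamma\delta_1^2\lambda^2}.
$$

This is $o(1)$ by (5).

Given the first choices of $A_1$ and (E1), each count in (E3) is binomial with mean at least $\delta_2n/(2|B|)=\Omega(\lambda\ln^2n)$. Since $b=O(\lambda)$, Inequality (1) and a union bound give (E3).

*The matching.* Assume (E1)–(E3), and make all choices below by a fixed order on the applicants. Give each $p\in P$ to $b$ applicants of $A_1$ who rank it first, including all those with $g(x)\in Q$. Give each $q\in Q$ to all applicants of $A_1$ who rank it first, and fill it up with applicants $y\in A_2$ such that $g(y)=q$. The set $R$ of remaining applicants has size

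$$|R|=n-b(m-|B|)=(1-u\delta_1+o(1))n.$$

Give each applicant of $R$ its best large item.

To check the capacities, condition on the positions of all small items in all lists. This determines (E1)–(E3) and $R$, while the best large items of the applicants remain independent and uniform on $B$. The load of a large item is then binomial with mean $|R|/|B|=\Omega(\ln^2n)$. Since $K'>1$, its capacity exceeds this mean by a constant factor. By (1) and a union bound, whp no capacity is exceeded.

*The prices.* Put price $w_1$ on $P$, price $w_2$ on $Q$, and price $0$ on $B$. Then (P1) and (P2) hold. For (P3), there are four kinds of applicants.

- An applicant of $A_1$ with a small item has its first choice.
- An applicant of $A_2$ with a small item prefers only items of $P$, and $w_1\ge2w_2$.
- An applicant $x\in R\cap A_1$ has $g(x)\in B$, so it prefers only items of $P$.
- Any other applicant of $R$ has weight at most $w_2$ and prefers only small items.

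So the matching is popular by Lemma 2.1. ∎

## 6 Concluding Remarks

For a fixed number of categories of linear size, we have found the threshold $n^{1+1/(hc)}$ for the size of an even stock (Theorems 4.1 and 5.1). We have also found how many items an optimally distributed stock of at most $Kn$ copies can offer (Theorems 4.2 and 5.2). This number is $(1+o(1))n\sqrt{\kappa/\ln n}$ if $w_1\ge2w_2$, and $\Theta(n/\ln n)$ otherwise.

We have not determined the leading constant when $w_1<2w_2$. It would also be interesting to treat budgets for which $K$ tends to $1$ at a prescribed rate.

## A Proofs of Inequalities

### A.1 Proof of Inequality (2)

Since $\xi\le2^{-c}$ and $n\xi^2\to\infty$, we have $\lambda\le c=O(\ln n)$. Reveal the named items one category at a time, and keep the items of $J$ that agree with the profile so far.

In round $i$, the names are independent and uniform on $I\setminus F_{<i}$ if $i\le r$, and on $I$ otherwise. By our assumptions, this set contains all items kept so far and has at least $\delta_km/2$ elements. The mean load $\mu_i$ therefore satisfies $\delta_i\lambda\le\mu_i\le2c/\delta_k$. Let $\delta=\min_i\delta_i$. As $t_i\le c+1\le2c$, we have

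$$\mathrm{Po}(\mu_i,t_i)\ge e^{-2c/\delta}\left(\frac{\delta\lambda}{2c}\right)^{t_i}.$$

Also $(\lambda/c)^{b+\sigma}\ge(\lambda/c)^c\lambda^\sigma/c$. Applying Lemma 4.1 in each round, whp we keep at least

$$
2^{-k}\,\frac{m}{c(c+1)}\,e^{-2kc/\delta}\left(\frac\delta2\right)^{2c}\left(\frac\lambda c\right)^c\frac{\lambda^\sigma}{c}\ \ge\ c^2\xi\lambda^\sigma m
$$

items, provided that $C$ is large enough. The lemma does apply in each round. Indeed, the corresponding bounds for earlier rounds are no smaller, and $c^2\xi\lambda^\sigma m\ge\xi n$, where $\xi n/\sqrt n\to\infty$. ∎

### A.2 Proof of Inequalities (3)

By Stirling's formula,

$$\mathrm{Po}(\mu,t)\ge\frac{e^{-\mu\varphi(t/\mu)}}{e\sqrt{t+1}},\tag{6}$$

where $\varphi(0)=1$. For $\mu=\delta_1\lambda$ and $t=b+1\le3K\lambda$, the right side is $e^{-O(L)}$. Since $|J|\ge n^{1-o(1)}$, Lemma 4.1 gives the second inequality.

For the first inequality, define $a_1,\dots,a_k$ as follows. If $a\le1$, let $a_1=\min\{a,\delta_1\}$ and $a_i=\delta_i$ for $i\ge2$. If $a>1$, let $a_i=a\delta_i$ for all $i$. In both cases,

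$$a_1\le a\le\sum_ia_i\qquad\text{and}\qquad\sum_i\delta_i\varphi(a_i/\delta_i)=\Phi(a).$$

Put $t_1=\lceil a_1\lambda\rceil-1$, and $t_i=\lceil a_i\lambda\rceil+1$ for $i\ge2$. Then $0\le t_1<b\le\sum_it_i$.

An item of $J$ with 1-profile $(t_1,\dots,t_k)$ is not in $F_1$. It is in $F$, because otherwise it would be the $f$-item of all the at least $b$ applicants who rank it first. So it lies in $F_{>1}$.

For $\Omega(1)\le\mu\le O(L)$ and $0\le t\le O(L)$, the function $\mu\varphi(t/\mu)=t\ln t-t\ln\mu-t+\mu$ changes by $O(\ln L)$ when $t$ changes by at most $2$. Hence (6) gives

$$\prod_{i=1}^k\mathrm{Po}(\delta_i\lambda,t_i)\ge e^{-\lambda\Phi(a)-O(\ln L)}=n^{-o(1)}.$$

Apply Lemma 4.1 to the first choices of each category in turn. Since $|J|=\Omega(m/L^2)$, the first inequality follows. ∎

### A.3 Proof of Inequalities (4)

Fix $X\subseteq I$ with $|X|=j$. Let $G[X]$ have $v$ applicants and $v+t$ edges. If $X$ is a cluster, then $v+t\ge j(c+1)$ by the degree condition, and $t\ge j-1$ by connectivity. If moreover $G[X]$ is not a tree, then $t\ge j$.

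Put $\alpha=c/\lambda$ and $\zeta=m/((c+1)j)$. Then $\alpha\ge1$. Also $\zeta/\alpha=n/(c(c+1)j)$ lies in $[1,n]$ for large $n$, since $c$ and $j$ are polylogarithmic in $n$.

An $X$-prefix is empty with probability $1-j/m$, and it has length $\ell\ge1$ with probability at most $(j/m)^\ell$. In the latter case it contributes $1$ to $v$ and $\ell-1$ to $t$. By independence of the lists,

$$
\mathbf E[\alpha^v\zeta^t]\le\left(1-\frac jm+\frac{\alpha j}{m}\sum_{\ell\ge1}(c+1)^{-(\ell-1)}\right)^n\le e^{j(c+1-\lambda)}.
$$

If $v+t\ge j(c+1)$ and $t\ge\tau$, then $\alpha^v\zeta^t\ge\alpha^{j(c+1)}(\zeta/\alpha)^\tau$. By Markov's inequality, the expected number of sets $X$ of size $j$ with these two properties is at most

$$
\left(\frac{em}{j}\right)^je^{j(c+1-\lambda)}\,\alpha^{-j(c+1)}\left(\frac\alpha\zeta\right)^\tau=\theta^j\left(\frac\zeta\alpha\right)^{j-\tau}.
$$

Taking $\tau=j-1$ and $\tau=j$ gives (4). ∎
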